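\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\renewcommand\labelenumi{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\s}{{\mathbb{S}^2}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\overline{\mathbb{D}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ylm}{Y_{\ell,m}}
\newcommand{\TR}{{\operatorname{TR}}}

\title{An elementary proof of the SPHARMA approximation theorems\\ for stationary time series on the sphere}
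\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caponera showed that isotropic stationary sphere-cross-time random fields can be approximated by spherical functional moving averages (SPHMA) and autoregressions (SPHAR), both through their spectral density operators and in mean square. We give a short, self-contained proof of these theorems at full strength. The two spectral approximations come from one transfer function, $(1+h/n)^n$ with $h$ a polynomial. It is an invertible moving average for large positive $n$ and a causal autoregression for large negative $n$, so no spectral factorization is needed. The two mean-square approximations come from approximating the one-step predictor along two spanning families. This avoids the functional Wold decomposition, as well as an AR($\infty$) inversion that can fail under the stated hypotheses.

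\medskip\noindent
\textit{Keywords:} spherical random fields, functional time series, spherical functional ARMA, spectral density operator, generalized cepstrum\newline
\textit{MSC 2020 subject classifications:} primary 62M15; secondary 62M10, 60G10, 60G25, 60G60.
\end{abstract}

\section{Introduction}\label{sec:intro}

Random fields indexed by the sphere and by time are standard models for global data in climate science, geophysics and cosmology. When they are isotropic in space and stationary in time, spherical harmonics diagonalize their covariance structure; see \cite{BP,MP}. Spherical functional autoregressions (SPHAR) form a tractable class of such fields. Their kernels have been estimated by least squares \cite{CM}, by the LASSO \cite{CDV} and by ridge regression \cite{DV}.

Caponera \cite{Cap} introduced the wider SPHARMA class and proved three approximation theorems for it. Under a summability condition, the spectral density operator of an isotropic stationary field is a uniform limit of those of invertible moving averages (Theorem 5.1 there) and of causal autoregressions (Theorem 5.2). A purely non-deterministic field also has approximations of both kinds in $L^2(\Omega)$ (Theorem 5.9). Our numbering of, and comments on, \cite{Cap} refer to the arXiv version of September 2020.

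The aim of this paper is a simpler proof of all three theorems. In \cite{Cap}, the first two are reduced to the scalar results \cite[Theorem 4.4.3, Corollaries 4.4.1 and 4.4.2]{BD}, which contain the real difficulty: one must produce polynomials with no zeros in the unit disc and with nearly prescribed modulus on the circle. The classical solution is the Fej\'er--Riesz factorization. One approximates the density by a positive trigonometric polynomial, splits this into linear factors, pairs the roots across the circle and keeps the outer ones. The autoregressive case then requires a further approximation, of the reciprocal density. We replace these steps by Euler's limit
\begin{equation}\label{eq:euler}
(1+h/n)^n\longrightarrow e^{h},\qquad n\to\pm\infty,
\end{equation}
applied to a polynomial $h$. No root has to be found, because $1+h/n$ cannot vanish where $|h|<|n|$. The sign of $n$ selects a moving average or an autoregression.

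The third theorem is derived in \cite{Cap} from a Wold decomposition of the whole field, which is then inverted to an autoregression of infinite order. We only approximate one random variable per multipole, the one-step predictor, and obtain both assertions from a single estimate. This also closes a gap, since the inversion is not always possible (Example \ref{ex:unitroot}).

The ingredients have a history. The general framework of functional time series is that of \cite{Bosq,PT}, and the reduction to finitely many multipoles is taken from \cite{Cap}. Exponentiating the analytic part of a log-density goes back to Szeg\H{o} and Kolmogorov. It underlies Bloomfield's exponential model \cite{Bl73} and the usual proof that the disc algebra is logmodular \cite{Hof}. Transfer functions $(1+\gamma h)^{1/\gamma}$, which link the autoregressive, exponential and moving-average models, are used for estimation in generalized cepstral analysis \cite{KI,TKI,PL}. Our observation is that, with $\gamma=1/n$, they prove the approximation theorems in a few lines, including the prescribed noise variances; we are not aware of an earlier proof along these lines. In the time domain we use two classical facts, both proved below: the innovations of a purely non-deterministic sequence span its past, which is the core of Wold's argument \cite[Section 5.7]{BD}, and the one-step predictor is a limit of finite predictors (see, e.g., \cite{DMG}).

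\paragraph{Plan of the paper.}
Section \ref{sec:spectral} fixes the second-order framework and Section \ref{sec:spharma} describes the SPHARMA class. The three theorems are stated in Section \ref{sec:main}. Section \ref{sec:proofs} contains the proofs, including those of the background propositions, so that no result of \cite{Cap} or \cite{BD} is assumed.

\paragraph{Notation.}
The surface measure $dx$ on $\s$ has mass $4\pi$. We write $\{\ylm:\ell\ge0,\ |m|\le\ell\}$ for a real orthonormal basis of spherical harmonics, and $P_\ell$ for the Legendre polynomials, with $P_\ell(1)=1$. The symbol $\|\cdot\|_2$ denotes both the $L^2$ norm of a kernel on $\s\times\s$ and the (equal) Hilbert--Schmidt norm of its operator, while $\|\cdot\|_\TR$ is the trace norm. For a function $g$ on $[-\pi,\pi]$, we put $\int g=\int_{-\pi}^{\pi}g(\lambda)\,d\lambda$ and $\|g\|_\infty=\sup|g|$. The closed unit disc is $\D$ and the Kronecker delta is $\delta_a^b$.

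\section{Spectral characteristics}\label{sec:spectral}

We need two textbook identities for spherical harmonics \cite[Chapter 2]{AH}, the addition formula and the Funk--Hecke formula. For all $x,y\in\s$ and every bounded Borel function $k$ on $[-1,1]$,
\begin{align}
\sum_{m=-\ell}^{\ell}\ylm(x)\ylm(y)&=\frac{2\ell+1}{4\pi}P_\ell(\langle x,y\rangle),\label{eq:addition}\\
\int_\s k(\langle x,y\rangle)\ylm(y)\,dy&=\Big(2\pi\int_{-1}^1k(u)P_\ell(u)\,du\Big)\ylm(x).\label{eq:FH}
\end{align}
In particular, if $b_{\ell,m}\in L^2(\Omega)$ are pairwise orthogonal, with $\Ex\, b_{\ell,m}^2=v_\ell$ and $\sum_\ell(2\ell+1)v_\ell<\infty$, then
\begin{equation}\label{eq:variance}
\Ex\Big|\sum_{\ell,m}b_{\ell,m}\ylm(x)\Big|^2=\frac1{4\pi}\sum_{\ell}(2\ell+1)v_\ell\qquad\text{for every }x\in\s.
\end{equation}
The series on the left converges in $L^2(\Omega)$ uniformly in $x$. We always take its jointly measurable version, given by a rapidly convergent subsequence of the partial sums.

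\begin{definition}
A real, centred, jointly measurable field $\{T(x,t):(x,t)\in\s\times\Z\}$ with finite variances is \emph{isotropic stationary} if $\Ex[T(x,t)T(y,s)]$ is unchanged when $x,y$ undergo a common rotation and $t,s$ a common shift.
\end{definition}

For such a field, let $\mathscr R_t$ be the integral operator with kernel $r_t(x,y)=\Ex[T(x,t)T(y,0)]$, and let $a_{\ell,m}(t)=\int_\s T(x,t)\ylm(x)\,dx$. The next statement is standard; compare \cite[Chapter 5]{MP}.

\begin{proposition}\label{prop:harmonic}
There are real numbers $C_\ell(t)$, with $\sum_\ell(2\ell+1)C_\ell(0)<\infty$, such that
\begin{equation}\label{eq:cov}
\mathscr R_t\ylm=C_\ell(t)\ylm,\qquad
\Ex[a_{\ell,m}(t)a_{\ell',m'}(s)]=C_\ell(t-s)\,\delta_\ell^{\ell'}\delta_m^{m'}.
\end{equation}
For every $(x,t)$, we have $T(x,t)=\sum_{\ell,m}a_{\ell,m}(t)\ylm(x)$ in $L^2(\Omega)$.
\end{proposition}

\begin{condition}\label{cond:sum}
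The two short-memory assumptions are:
\begin{enumerate}
\item $\sum_{t\in\Z}\|r_t\|_2<\infty$;
\item $\sum_{t\in\Z}\|\mathscr R_t\|_\TR<\infty$.
\end{enumerate}
\end{condition}

An operator with $\mathscr A\ylm=c_\ell\ylm$ satisfies
\begin{equation}\label{eq:norms}
\|\mathscr A\|_2=\Big(\sum_\ell(2\ell+1)|c_\ell|^2\Big)^{1/2}\le\sum_\ell(2\ell+1)|c_\ell|=\|\mathscr A\|_\TR,
\end{equation}
so (ii) implies (i). Under either assumption, the series $\mathscr F_\lambda=\frac1{2\pi}\sum_te^{-it\lambda}\mathscr R_t$ converges in the corresponding norm. Its sum is the \emph{spectral density operator}, whose kernel we denote by $f_\lambda$. By \eqref{eq:cov}, its eigenvalue on $\ylm$ is
\[
f_\ell(\lambda)=\frac1{2\pi}\sum_{t\in\Z}e^{-it\lambda}C_\ell(t)
=\lim_{N\to\infty}\frac1{2\pi N}\,\Ex\Big|\sum_{t=1}^Ne^{-it\lambda}a_{\ell,0}(t)\Big|^2 .
\]
The series converges absolutely, so $f_\ell$ is continuous. The limit shows that $f_\ell$ is even and nonnegative.

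\begin{remark}
Complex harmonics are used in \cite{Cap}. In each degree the two bases differ by a fixed unitary matrix, and all the filters and predictors below depend only on $C_\ell(\cdot)$. Hence the fields and coefficients in our statements are the same for either basis.
\end{remark}

\section{Spherical functional ARMA}\label{sec:spharma}

We recall the models of \cite{CM,Cap}. A \emph{spherical white noise} $Z\sim\operatorname{SWN}(0,\{\sigma_\ell^2\})$ is an isotropic stationary field with $C_\ell(t)=\sigma_\ell^2\delta_t^0$. An \emph{isotropic kernel operator} is an integral operator with kernel $k(\langle x,y\rangle)$, where $k$ is real and continuous. By \eqref{eq:FH}, it multiplies each $\ylm$ by a real number depending only on $\ell$.

\begin{definition}
An isotropic stationary field $T$ is a $\operatorname{SPHARMA}(p,q)$ process if
\begin{equation}\label{eq:spharma}
T(x,t)-\sum_{j=1}^p(\Phi_jT(\cdot,t-j))(x)=Z(x,t)+\sum_{j=1}^q(\Theta_jZ(\cdot,t-j))(x)
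\end{equation}
in $L^2(\Omega)$ for all $(x,t)$, where $Z$ is a spherical white noise and $\Phi_j,\Theta_j$ are isotropic kernel operators. The cases $q=0$ and $p=0$ are called $\operatorname{SPHAR}(p)$ and $\operatorname{SPHMA}(q)$. From the eigenvalues $\phi_{\ell;j}$ of $\Phi_j$ and $\theta_{\ell;j}$ of $\Theta_j$, form the polynomials
\[
\phi_\ell(z)=1-\sum_{j=1}^p\phi_{\ell;j}z^j,\qquad\theta_\ell(z)=1+\sum_{j=1}^q\theta_{\ell;j}z^j .
\]
A SPHAR process is \emph{causal} if no $\phi_\ell$ vanishes in $\D$. A SPHMA process is \emph{invertible} if no $\theta_\ell$ does.
\end{definition}

We call such a process \emph{band-limited at $L$} if neither the process nor its noise has harmonic components of degree $\ell>L$. These are the only models that we need to construct.

\begin{proposition}\label{prop:model}
For $0\le\ell\le L$, let $\sigma_\ell\ge0$ and let $Q_\ell$ be a real polynomial with $Q_\ell(0)=1$ and no zeros in $\D$. There exist an invertible SPHMA process with $\theta_\ell=Q_\ell$ and a causal SPHAR process with $\phi_\ell=Q_\ell$, both band-limited at $L$ and with noise variances $\sigma_\ell^2$. For $\ell\le L$, the eigenvalues of their spectral density operators are, respectively,
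\[
\frac{\sigma_\ell^2}{2\pi}|Q_\ell(e^{i\lambda})|^{2}\qquad\text{and}\qquad\frac{\sigma_\ell^2}{2\pi}|Q_\ell(e^{i\lambda})|^{-2}.
\]
\end{proposition}

\section{Main results}\label{sec:main}

Throughout this section, $T$ is an isotropic stationary field.

\subsection{SPHAR and SPHMA approximations of spectral density operators}

The following are Theorems 5.1 and 5.2 of \cite{Cap}. A tilde marks the spectral quantities of the approximating process.

\begin{theorem}\label{thm:ma}
Assume Condition \ref{cond:sum} (i) and let $\epsilon>0$. For some $L$ and $q$, there is an invertible $\operatorname{SPHMA}(q)$ process, band-limited at $L$ and with noise variances
\begin{equation}\label{eq:sigma}
\sigma_\ell^2=(1+\theta_{\ell;1}^2+\dots+\theta_{\ell;q}^2)^{-1}\int_{-\pi}^{\pi}f_\ell(\lambda)\,d\lambda,\qquad0\le\ell\le L,
\end{equation}
such that $\sup_\lambda\|\tilde f_\lambda-f_\lambda\|_2\le\epsilon$. If Condition \ref{cond:sum} (ii) holds, the process can be chosen so that also $\sup_\lambda\|\tilde{\mathscr F}_\lambda-\mathscr F_\lambda\|_\TR\le\epsilon$.
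\end{theorem}

\begin{theorem}\label{thm:ar}
Assume Condition \ref{cond:sum} (i) and let $\epsilon>0$. For some $L$ and $p$, there is a causal $\operatorname{SPHAR}(p)$ process, band-limited at $L$, such that $\sup_\lambda\|\tilde f_\lambda-f_\lambda\|_2\le\epsilon$. If Condition \ref{cond:sum} (ii) holds, the process can be chosen so that also $\sup_\lambda\|\tilde{\mathscr F}_\lambda-\mathscr F_\lambda\|_\TR\le\epsilon$.
\end{theorem}

Both theorems follow from one lemma, used with $n>0$ for the first and with $n<0$ for the second.

\begin{lemma}\label{lem:euler}
Let $g$ be continuous, even and nonnegative on $[-\pi,\pi]$, and let $\eta>0$. There is a real polynomial $h$ with $h(0)=0$ such that, for every integer $n$ with $|n|$ large enough, $1+h/n$ has no zeros in $\D$ and the function $w(\lambda)=|1+h(e^{i\lambda})/n|^{2n}$ satisfies
\begin{equation}\label{eq:close}
\Big\|\frac{\int g}{\int w}\,w-g\Big\|_\infty<\eta .
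\end{equation}
\end{lemma}

\begin{remark}
The resulting model has order $|n|\deg h$, which may exceed the order obtained by factorization. Neither the theorems above nor those of \cite{Cap} make any claim on the size of the order.
\end{remark}

\subsection{The \texorpdfstring{$L^2(\Omega)$}{L2} approximations}

We now drop Condition \ref{cond:sum}. Let $\M_{\ell,m;t}$ be the closed span of $\{a_{\ell,m}(s):s\le t\}$ in $L^2(\Omega)$. The \emph{one-step predictor} of $a_{\ell,m}(t)$ is its orthogonal projection on $\M_{\ell,m;t-1}$, and the \emph{innovation} $a_{\ell,m;Z}(t)$ is $a_{\ell,m}(t)$ minus this predictor. In this subsection we put
\[
\sigma_\ell^2=\Ex\,a_{\ell,m;Z}(t)^2,\qquad
\psi_{\ell;j}=\sigma_\ell^{-2}\,\Ex[a_{\ell,m}(t)\,a_{\ell,m;Z}(t-j)],
\]
with $\psi_{\ell;j}=0$ if $\sigma_\ell=0$. These numbers do not depend on $m$ or $t$. Indeed, by \eqref{eq:cov}, the map
\begin{equation}\label{eq:isometry}
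a_{\ell,0}(s)\longmapsto a_{\ell,m}(s+t),\qquad s\in\Z,
\end{equation}
extends to a linear isometry of closed spans. It carries pasts onto pasts, and hence innovations to innovations. The innovations are pairwise orthogonal and $\sigma_\ell^2\le C_\ell(0)$, so \eqref{eq:addition} and \eqref{eq:variance} show that
\[
Z(x,t)=\sum_{\ell,m}a_{\ell,m;Z}(t)\ylm(x)
\]
is a spherical white noise. The field $Z$ and the numbers $\psi_{\ell;j}$ are the noise and the Wold coefficients used in \cite{Cap}.

\begin{condition}\label{cond:pnd}
For all $\ell$ and $m$, $\bigcap_{t\in\Z}\M_{\ell,m;t}=\{0\}$.
\end{condition}

\begin{theorem}\label{thm:l2}
Let $\epsilon>0$. Under Condition \ref{cond:pnd}, there are integers $L$ and $q$ such that, for all $(x,t)$,
\begin{equation}\label{eq:l2ma}
\Ex\Big|T(x,t)-Z(x,t)-\sum_{j=1}^q\sum_{\ell=0}^L\sum_{m=-\ell}^{\ell}\psi_{\ell;j}\,a_{\ell,m;Z}(t-j)\ylm(x)\Big|^2\le\epsilon .
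\end{equation}
With or without that condition, there are integers $L$ and $p$ and real coefficients $\phi_{\ell;j}$, zero for $j>p$ and hence square-summable in $j$, such that, for all $(x,t)$,
\begin{equation}\label{eq:l2ar}
\Ex\Big|T(x,t)-Z(x,t)-\sum_{j=1}^p\sum_{\ell=0}^L\sum_{m=-\ell}^{\ell}\phi_{\ell;j}\,a_{\ell,m}(t-j)\ylm(x)\Big|^2\le\epsilon .
\end{equation}
The same bounds hold for the squared norms in $L^2(\s\times\Omega)$.
\end{theorem}

\begin{remark}
This is \cite[Theorem 5.9]{Cap}, where $a_{\ell,m}(t-j)$ in \eqref{eq:l2ar} is misprinted as $a_{\ell,m}(t)$. Our hypotheses are slightly weaker: there, both parts assume Condition \ref{cond:pnd} and $\sigma_\ell>0$ for all $\ell$.

As in that statement, the $\phi_{\ell;j}$ are chosen after $\epsilon$. The proof in \cite{Cap} asserts more, namely that each predictor is the sum of a series $\sum_{j\ge1}\phi_{\ell;j}a_{\ell,m}(t-j)$. Whenever this is true, our proof can use the partial sums of that series, and the coefficients do not depend on $\epsilon$. Such series need not exist, however; see \cite{Bl85} for this problem. The classical unit-root example shows that the dependence on $\epsilon$ cannot be removed in general.
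\end{remark}

\begin{example}\label{ex:unitroot}
Take independent standard Gaussian variables $\xi_{\ell,m}(t)$, write $\xi=\xi_{0,0}$, and let
\[
a_{0,0}(t)=\xi(t)-\xi(t-1),\qquad a_{\ell,m}(t)=2^{-\ell}\xi_{\ell,m}(t)\quad(\ell\ge1).
\]
The space $\M_{0,0;t}$ contains $\xi(t)-N^{-1}\sum_{k=1}^N\xi(t-k)$ for all $N$, and so it contains $\xi(t)$. It is therefore the closed span of $\{\xi(s):s\le t\}$. It follows that $a_{0,0;Z}=\xi$, that Condition \ref{cond:pnd} holds, and that every $\sigma_\ell$ is positive.

Fix any sequence $(\phi_{0;j})_{j\ge1}$, and put $c_0=1$ and $c_j=-\phi_{0;j}$. By \eqref{eq:variance}, the degree $\ell=0$ contributes to the left side of \eqref{eq:l2ar} the amount
\[
\frac1{4\pi}\Big(\sum_{j=1}^p(c_j-c_{j-1})^2+c_p^2\Big).
\]
The bracket equals $1$ if $c_0=\dots=c_p=1$. Otherwise it is at least $(c_k-1)^2$, where $k$ is the first index with $c_k\ne1$. Thus the error is bounded away from zero, uniformly in $p$ and $L$.
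\end{example}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:harmonic}]
Rotations act transitively on pairs of points with a given inner product, so $r_t(x,y)=k_t(\langle x,y\rangle)$ for a bounded Borel function $k_t$. By Fubini's theorem and \eqref{eq:FH}, there are real numbers $C_\ell(t)$ such that
\[
\Ex[T(x,t)a_{\ell,m}(s)]=(\mathscr R_{t-s}\ylm)(x)=C_\ell(t-s)\ylm(x)\qquad\text{for every }x .
\]
Integration against $Y_{\ell',m'}$ gives \eqref{eq:cov}. Parseval's identity gives $\sum_\ell(2\ell+1)C_\ell(0)=\Ex\int_\s T(x,t)^2dx=4\pi k_0(1)$. Expanding the square and using \eqref{eq:addition}, we get
\[
\Ex\Big|T(x,t)-\sum_{\ell\le L}\sum_ma_{\ell,m}(t)\ylm(x)\Big|^2=k_0(1)-\sum_{\ell\le L}\frac{2\ell+1}{4\pi}C_\ell(0)\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:model}]
For $\ell\le L$, take $(\phi_\ell,\theta_\ell)=(1,Q_\ell)$ in the first case and $(Q_\ell,1)$ in the second; for $\ell>L$, take $(1,1)$. By \eqref{eq:addition}, the corresponding $\Phi_j$ and $\Theta_j$ are isotropic kernel operators with polynomial $k$. The function $G_\ell=\theta_\ell/\phi_\ell$ is holomorphic near $\D$, so its real Taylor coefficients $G_{\ell;j}$ are absolutely summable. With independent standard Gaussian variables $\xi_{\ell,m}(t)$, set
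\[
Z_L(x,t)=\sum_{\ell\le L}\sum_m\sigma_\ell\,\xi_{\ell,m}(t)\ylm(x),\qquad
T_L(x,t)=\sum_{\ell\le L}\sum_m\sum_{j\ge0}\sigma_\ell\,G_{\ell;j}\,\xi_{\ell,m}(t-j)\ylm(x).
\]
Both fields are isotropic stationary by \eqref{eq:addition}, and $Z_L$ is a white noise. They satisfy \eqref{eq:spharma} because $\phi_\ell G_\ell=\theta_\ell$. In degree $\ell\le L$, the autocovariances of $T_L$ are $\sigma_\ell^2\sum_jG_{\ell;j}G_{\ell;j+|t|}$. These are absolutely summable in $t$ and give the spectral eigenvalue $\sigma_\ell^2|G_\ell(e^{i\lambda})|^2/2\pi$.
\end{proof}

This completes the background. The next three proofs are the approximation argument itself.

\begin{proof}[Proof of Lemma \ref{lem:euler}]
If $g\equiv0$, take $h=0$. Otherwise, let $U$ be the set of real continuous functions $w$ on $[-\pi,\pi]$ that satisfy $\int w>0$ and \eqref{eq:close}. This set is open for $\|\cdot\|_\infty$, is stable under multiplication by positive constants, and contains $g$. Hence it contains $g+\delta$ for some $\delta>0$.

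By Weierstrass's theorem, the even continuous function $\log(g+\delta)$ is a uniform limit of real cosine polynomials
\[
b_0+2\sum_{k=1}^db_k\cos k\lambda=b_0+2\operatorname{Re}h(e^{i\lambda}),\qquad h(z)=\sum_{k=1}^db_kz^k .
\]
The exponential of one of them therefore lies in $U$. Dropping the factor $e^{b_0}$, we obtain $|e^{h(e^{i\lambda})}|^2\in U$.

When $|n|>\max_{\D}|h|$, the polynomial $1+h/n$ has no zeros in $\D$. Moreover, \eqref{eq:euler} holds uniformly on $\D$, since $n\log(1+h/n)=h+O(1/|n|)$ there. As $U$ is open, it contains $|1+h(e^{i\lambda})/n|^{2n}$ for all large $|n|$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:ma} and \ref{thm:ar}]
Let $\|\cdot\|$ be $\|\cdot\|_\TR$ if Condition \ref{cond:sum} (ii) holds, and $\|\cdot\|_2$ otherwise. By \eqref{eq:norms}, it suffices to bound the error in this norm. Let $\Pi_L$ be the projection on the harmonics of degree greater than $L$. By \eqref{eq:norms} and dominated convergence, we can fix $L$ such that
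\[
\sup_\lambda\|\Pi_L\mathscr F_\lambda\|\le\frac1{2\pi}\sum_{t\in\Z}\|\Pi_L\mathscr R_t\|\le\frac\epsilon2 .
\]
Apply Lemma \ref{lem:euler} to $f_0,\dots,f_L$ with $\eta=\epsilon/(2(L+1)^2)$. Use the same $n$ for all of them, positive for Theorem \ref{thm:ma} and negative for Theorem \ref{thm:ar}, and call the resulting functions $h_\ell$ and $w_\ell$. Proposition \ref{prop:model}, with
\[
Q_\ell=(1+h_\ell/n)^{|n|},\qquad\sigma_\ell^2=2\pi\,\frac{\int f_\ell}{\int w_\ell},
\]
gives a process of the required type, with $\tilde f_\ell=\sigma_\ell^2w_\ell/2\pi$ for $\ell\le L$ and $\tilde f_\ell=0$ for $\ell>L$. By \eqref{eq:norms} and \eqref{eq:close},
\[
\|\tilde{\mathscr F}_\lambda-\mathscr F_\lambda\|\le\sum_{\ell\le L}(2\ell+1)\eta+\frac\epsilon2=\epsilon\qquad\text{for all }\lambda .
\]
For $n>0$ we have $w_\ell(\lambda)=|\theta_\ell(e^{i\lambda})|^2$, so $\int w_\ell=2\pi(1+\sum_{j=1}^q\theta_{\ell;j}^2)$, which gives \eqref{eq:sigma}.
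\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:l2}]
Fix $\ell$, and abbreviate $a(t)=a_{\ell,0}(t)$, $u(t)=a_{\ell,0;Z}(t)$ and $\M_t=\M_{\ell,0;t}$. The predictor $a(0)-u(0)$ lies in $\M_{-1}$ and has second moment at most $C_\ell(0)$. By the definition of $\M_{-1}$, it is a limit of finite sums $\sum_{j=1}^p\phi_{\ell;j}a(-j)$, whose coefficients may change from one sum to the next.

Under Condition \ref{cond:pnd}, the predictor is also the limit of $\sum_{j=1}^q\psi_{\ell;j}u(-j)$ as $q\to\infty$. Indeed, $\M_t=\M_{t-1}\oplus\mathbb Ru(t)$. An element of $\M_{-1}$ orthogonal to $u(-1),u(-2),\dots$ thus lies successively in $\M_{-2},\M_{-3},\dots$, and so it vanishes. Hence the nonzero $u(-j)$, $j\ge1$, form an orthogonal basis of $\M_{-1}$, in which the predictor has coordinates $\psi_{\ell;j}$.

The two assertions now have the same proof. Fix $L$ with $\sum_{\ell>L}(2\ell+1)C_\ell(0)\le\epsilon/2$. For each $\ell\le L$, subtract from the predictor a finite sum of the relevant kind, so that the remainder has second moment $v_\ell\le\epsilon/(2(L+1)^2)$. These sums can be given a common length, by taking $q$ large or by padding the $\phi_{\ell;j}$ with zeros. For $\ell>L$ subtract nothing, so that $v_\ell\le C_\ell(0)$.

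By Proposition \ref{prop:harmonic}, the error in \eqref{eq:l2ma} or \eqref{eq:l2ar} is $\sum_{\ell,m}b_{\ell,m}\ylm(x)$, where $b_{\ell,m}$ is the image of the $\ell$-th remainder under the isometry \eqref{eq:isometry}. The $b_{\ell,m}$ are pairwise orthogonal by \eqref{eq:cov}. By \eqref{eq:variance}, the second moment of the error at every $(x,t)$ is therefore
\[
\frac1{4\pi}\sum_\ell(2\ell+1)v_\ell\le\frac\epsilon{4\pi}.
\]
This proves \eqref{eq:l2ma} and \eqref{eq:l2ar}. Integration over $\s$ gives the bounds in $L^2(\s\times\Omega)$.
\end{proof}

\end{document}
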